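# Minimax Wall-Clock Time for Black-Box Dual Decomposition with Solve Times in Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how long $W$ workers need to solve the Lagrangian dual of a stochastic mixed-integer program when the distribution of subproblem solve times is given but their order is arbitrary. A method chooses both the multipliers and the allocation of workers. Subproblems are black boxes of unrestricted dimension, each scenario has one solve in progress at a time, solves are not aborted, and master time is not counted. Consider a symmetric tree with a fixed number $D+1$ of stages and $N$ equally likely scenarios that share a solve-time distribution with mean $m$. Accuracy of order $K^{-1/2}$ then takes time of order $Km(N/W+\sqrt{1+\mathrm{CV}^2})$, where CV is the coefficient of variation after an explicit fraction of the longest solves is replaced by its average. If only the mean is bounded, $W=N$, and the tree is wide, accuracy $\varepsilon$ takes time of order $\varepsilon^{-(3-3^{-D})}$. One subgradient method attains these bounds without knowing the solve times. For two stages and time-shared workers, it is optimal, up to absolute constants in time and accuracy, for every assignment of distributions to scenarios.

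**Keywords:** stochastic mixed-integer programming • subgradient methods • parallel optimization • oracle complexity

## 1. Introduction

This paper asks how variation in subproblem solve times limits parallel dual decomposition (Carøe and Schultz 1999) of stochastic mixed-integer programs (SMIPs).

Consider a scenario tree with levels $0,\dots,D$, in which each node at level $t-1$ has $b_t\ge2$ children. Its $N=b_1\cdots b_D$ leaves are equally likely scenarios, and $D=1$ is the two-stage case. We write $v_t(s)$ for the level-$t$ ancestor of scenario $s$. The symbol $\mathbb E$ denotes the average over all scenarios, and $\mathbb E_v$ the average over those below node $v$. The SMIP is

$$
\min\big\{\mathbb E[c_s^\top x_s+q_s^\top y_s]:\ (x_s,y_s)\in X_s,\ \ x_{s,t}=z_{v_t(s)}\ \text{ for all } s \text{ and } t<D\big\},
$$

where $x_s=(x_{s,0},\dots,x_{s,D-1})\in\mathbb R^{nD}$, the vector $y_s$ holds the last-stage decisions, and $X_s$ is a mixed-integer set. Relaxing the nonanticipativity equations gives the concave functions

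$$
\mathcal L_s(\lambda_s):=\min\{c_s^\top x+q_s^\top y+\lambda_s^\top x:(x,y)\in X_s\}
$$

and the Lagrangian dual

$$
\max_{\lambda\in C}\ \mathbb E\,\mathcal L_s(\lambda_s),\qquad C:=\{\lambda:\mathbb E_v\lambda_{s,t}=0\text{ for all } t<D \text{ and all } v \text{ at level } t\}. \tag{1}
$$

Solving a subproblem returns $\mathcal L_s(\lambda_s)$ and a minimizer $x$, which is a supergradient. Throughout, $|\cdot|$ is the Euclidean norm. We assume that each $\mathcal L_s$ is finite and $M$-Lipschitz, and that (1) has a maximizer with $\mathbb E|\lambda_s^*|^2\le R^2$, where $M$ and $R$ are known. The *error* of $\lambda\in C$ is its optimality gap in (1) divided by $MR$. We rescale so that $M=R=1$.

The projected subgradient method has error at most $1/\sqrt K$ after $K$ iterations, but each iteration waits for its slowest subproblem. Lim et al. (2021) introduced partitioned and asynchronous variants to reduce this waiting. They observed that solve times depend on the multipliers and on the order of the solves, and that no variant was always best. They proposed the coefficient of variation as a first indicator of when asynchronicity helps, and left open which statistic is the right one (their Section 5.4.3).

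We answer the worst-case form of this question. A statistic ignores the order of the data, so we fix the solve times of each scenario and allow them to occur in any order. In the model of Section 2, we prove three results.

1. When the scenarios share one distribution and $D$ is fixed, the minimax time is given by an explicit modification of the second moment (Theorems 1 and 2).
2. For two stages, the scenarios may have arbitrary, different distributions. One method is optimal for all of them, up to absolute constants in time and accuracy (Theorem 3).
3. With $W=N$ workers and a wide tree, the second moment is the lowest moment that guarantees time $O(\varepsilon^{-2})$. Under a bound on the mean alone, the exponent is $8/3$ for two stages and $26/9$ for three, and it increases with every further stage (Corollary 1).

Section 3 develops the method, Section 4 gives the lower bounds, and Section 5 draws consequences. Longer proofs are in the appendices.

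### 1.1. Related Work

Other asynchronous decomposition methods use block-coordinate steps (Aravena and Papavasiliou 2021), bundles (Kim et al. 2019, Iutzeler et al. 2020), or projective splitting (Eckstein et al. 2022). These papers establish convergence rather than optimal running times. The bound in Theorem 3 of Lim et al. (2021) accumulates the ages of stale subgradients, which already suggests a role for the second moment. Dong et al. (2022) bound the total number of oracle calls in terms of the dimension, whereas our bounds are dimension-free.

The closest complexity results are those of Tyurin and Richtárik (2023) and Tyurin (2024), who find optimal times for stochastic gradient methods with given worker speeds. In their heterogeneous setting, each function is tied to one worker. Here the oracles are exact, the coupling is through a scenario tree, and the method assigns the workers.

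We use several earlier ideas. Our multiplier rule builds on dual averaging (Nesterov 2009). Limiting the lead of fast workers goes back at least to Ho et al. (2013), and Lan et al. (2020) showed that nonsmooth problems need fewer synchronizations than subgradients. Our hard functions adapt those of Nemirovski (1994), with hidden directions spread among components as in Arjevani and Shamir (2015) and Woodworth and Srebro (2016). Optimality for every input in its worst order was studied by Afshani et al. (2017). The statistic below is a form of the $\ell_1$–$\ell_2$ interpolation functional (Holmstedt 1970).

## 2. Wall-Clock Time for the Lagrangian Dual

### 2.1. Jobs and Workers

A *job* evaluates one $\mathcal L_s$ at a multiplier chosen when the job starts. Its *size* is the time it takes on a dedicated worker. Each scenario has at most one job in progress, in which case it is *busy*, and jobs are not aborted. The $W\le N$ workers may be time-shared: jobs are processed at rates in $[0,1]$ that sum to at most $W$.

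A *method* chooses starting times, multipliers, and rates from the results returned so far, and outputs a point of $C$. It may be randomized. It learns about the instance only through jobs, and its own computations take no time.

Fix an integer $K\ge1$. A *table* gives each scenario a row $\tau_{s,1}\ge\dots\ge\tau_{s,K}>0$. Set $\tau_{s,i}=\tau_{s,K}$ for $i>K$, and let

$$
A_s(i):=\tau_{s,1}+\dots+\tau_{s,i}.
$$

A rule for assigning sizes is *admissible* if any $i$ jobs of scenario $s$ have total size at most $A_s(i)$. The rule may depend on the multipliers, the time, and the history. In particular, it may use each row in any order.

Let $T^*(\varepsilon)$ be the infimum of the times by which some method guarantees expected error at most $\varepsilon$, for all instances in all dimensions $n$ and all admissible rules. This method may be designed for the table.

### 2.2. A Statistic of the Solve Times

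Define

$$
\kappa_0=1,\qquad \kappa_t=\min\{b_t\kappa_{t-1},\,(K\kappa_{t-1})^{1/3}\},\qquad \kappa=\kappa_D,\qquad r=\lceil K/\kappa^2\rceil. \tag{2}
$$

Induction gives $1\le\kappa_1\le\dots\le\kappa_D\le\sqrt K$. For two stages, $\kappa=\min\{N,K^{1/3}\}$.

*Flatten* each row by replacing its $r$ largest entries with their average. Let $m_s$ and $\sigma_s$ be the mean and root mean square of the $K$ entries of the flattened row. Put $m=\max_s m_s$, $\sigma=\max_s\sigma_s$, and

$$
\mathcal T:=K\Big(\frac NW\,m+\sigma\Big). \tag{3}
$$

For identical rows, $\sigma=m\sqrt{1+\mathrm{CV}^2}$, where CV is the coefficient of variation of the flattened row.

## 3. A Lag-Weighted Subgradient Method

The method gives each scenario a priority that grows as the scenario falls behind. This priority determines both its share of the workers and the weight of its next subgradient.

### 3.1. Clocks and Priorities

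Each returned job $j$ receives a weight $w_j$. Let $G_s$ be the total weight of the returned jobs of scenario $s$. Every node $v$ has a *clock* $H_v$, with $H_s=G_s$ at the leaves. The root clock is denoted by $H$.

A node $v$ at level $t\ge1$ has *lag* $d_v=H_{\mathrm{parent}(v)}-H_v$ and *priority*

$$
u_v=f_t(d_v),\qquad f_t(d):=\frac{d^2}{\beta_t+2d},\qquad \beta_t:=\frac K{\kappa_{t-1}}.
$$

The root has priority one. The nonleaf clocks are chosen so that all lags are positive and

$$
u_v=\text{the average priority of the children of } v,\quad\text{for every nonleaf } v. \tag{4}
$$

In particular, $\mathbb E u_s=1$. Lemma 1 shows that these clocks exist and are unique. For a quantity indexed by nodes, the subscript $(t)$ denotes its value at $v_t(s)$.

### 3.2. Multipliers

Let $J_s$ be the set of returned jobs of scenario $s$, with multipliers $\lambda_j$ and supergradients $x_j$. If $s$ is busy, let $\lambda_s^{\rm cur}$ be the multiplier of its current job. For a nonleaf $v$, let $a_v$ be the largest value so far of the variance $\mathbb E_v(G_s-\mathbb E_vG_s)^2$.

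Let $Z$ be the set of families $(z_v)$, indexed by nonleaf nodes, with $|z_v|\le1$. Write $z_s=(z_{(0)},\dots,z_{(D-1)})$. With $\eta=\sqrt K$, define on $Z\times C$

$$
\Psi(z,\mu):=\mathbb E\Big[\sum_{j\in J_s}w_j\langle x_j-z_s,\mu_s-\lambda_j\rangle+\eta\mathbf 1_{\{s\text{ busy}\}}|\mu_s-\lambda_s^{\rm cur}|^2-\frac{3\eta}2|\mu_s|^2-\sum_{t<D}\frac{a_{(t)}}{2\eta}|z_{(t)}|^2\Big].
$$

The term for a busy scenario accounts in advance for its result, however late that result arrives. Appendix A shows that $\Psi$ is a concave quadratic.

**Algorithm 1** (Lag-Weighted Subgradient Method for (1))

Input: integer $K$. Output: $\hat\lambda\in C$.

1. Set $G_s\leftarrow0$ for all $s$, and compute the clocks.
2. While $H<K/2$:
   - (a) For each idle $s$ with $u_s\ge1/2$ in turn, find a maximizer $(z,\mu)$ of $\Psi$ and start a job for $s$ at $\mu_s$.
   - (b) Process each busy scenario at rate $\min\{1,Wu_s/N\}$ until some job $j$ returns. Treat simultaneous returns one at a time.
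   - (c) For the scenario $s$ of this job, set $w_j\leftarrow u_s$ and $G_s\leftarrow G_s+w_j$. Update the clocks and the $a_v$.
3. Output the orthogonal projection $\hat\lambda$ of $\big[H^{-1}\sum_{j\in J_s}w_j\lambda_j\big]_s$ onto $C$.

For the analysis, a job still in progress at termination is given weight $w_j$ equal to the final priority of its scenario. A sum $\sum_j$ inside $\mathbb E$ runs over all started jobs of $s$. Let $p_v$ be the largest priority of $v$ during the run.

**Lemma 1.** *The clocks are uniquely defined, and $u_s$ does not decrease while $s$ is busy. If the loop is entered, it terminates with $H\le K$, each scenario starts at most $K$ jobs, and*

$$
\mathbb E\sum_{j\in J_s}w_j^2\le4K,\qquad \mathbb E\sum_jw_j^2\le6K,\qquad \mathbb E\,p_{(t)}^{3/2}\le3\kappa_t^{3/2}\quad(t\le D), \tag{5}
$$

$$
\mathbb E(H-G_s)^2\le18D^2K,\qquad \mathbb E\,a_{(t)}\le18D^2K\quad(t<D). \tag{6}
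$$

**Proposition 1.** *For any job sizes, the output of Algorithm 1 has error at most $46D^3/\sqrt K$.*

Both proofs appear in Appendix A.

### 3.3. Running Time

**Theorem 1.** *Take any table and any integer $B\ge1$. Under every admissible rule, Algorithm 1 with input $BK$ stops by time $14B\,\mathcal T$, with error at most $46D^3/\sqrt{BK}$.*

**Proof.** Let $T$ be the stopping time and $\theta_j$ the size of job $j$. Idle scenarios have priority below $1/2$, so $\mathbb E[u_s\mathbf 1_{\{s\text{ busy}\}}]\ge1/2$ throughout the run. The priority of a busy scenario equals its processing rate times $\max\{u_s,N/W\}$, and $u_s\le w_j$ during job $j$. Hence

$$
\frac T2\le\int_0^T\mathbb E[u_s\mathbf 1_{\{s\text{ busy}\}}]\le\mathbb E\sum_j\theta_j\max\{w_j,N/W\}. \tag{7}
$$

For each scenario, $\sum_j\theta_j\le BKm$. Sort its weights as $w_{[1]}\ge w_{[2]}\ge\cdots$. Admissibility and summation by parts give $\sum_j\theta_jw_j\le\sum_i\tau_{s,i}w_{[i]}$. Moreover,

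$$
\sum_{i\le r}\tau_{s,i}\le\sqrt{rK}\,\sigma,\qquad \sum_{r<i\le BK}\tau_{s,i}^2\le BK\sigma^2.
$$

Replacing $K$ by $BK$ in (2) multiplies $\kappa$ by at most $\sqrt B$. Thus (5) gives $\mathbb Ep_s\le3\sqrt B\kappa$ and $\mathbb E\sum_jw_j^2\le6BK$. Since $r\le2K/\kappa^2$,

$$
\mathbb E\sum_j\theta_jw_j\le3\sqrt B\kappa\sqrt{rK}\,\sigma+\sqrt6\,BK\sigma\le7BK\sigma.
$$

Substituting in (7) gives the time bound. Proposition 1 gives the error bound. □

Theorem 1 does not need time-sharing. One may instead give each free worker any idle scenario with $u_s\ge1/2$. All workers are then occupied for a total time of at most $BKmN/W$. At other times every eligible scenario runs at full rate, so these times total at most $2\mathbb E\sum_j\theta_jw_j$.

## 4. Lower Bounds

There are two obstructions. In the first, the unresolved part of the optimality gap moves through the tree and always rests on scenarios that are currently slow.

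A *pattern* of duration $T$ consists of:

- a partition of $[0,T)$ into consecutive half-open *periods* $1,\dots,P$;
- numbers $\pi_v(k)\ge0$ for each node and period, equal to one at the root, and at each nonleaf no larger than the average over its children;
- for each scenario $s$, disjoint *slots* $I$, each a union of consecutive periods, with weights $\pi_I$ such that $\pi_s\le\pi_I$ on $I$ and $\pi_s=0$ outside the slots.

The pattern *fits* the table if any $i$ slots of $s$ have total length at most $A_s(i)$. For a nonleaf $v$, let $\ell_{v,k}$ be the root mean square of $\pi_c(k+1)-\pi_c(k)$ over its children $c$, and put $\ell_v=\sum_{k<P}\ell_{v,k}$.

**Lemma 2.** *If a pattern of duration $T$ fits the table and*

$$
\mathbb E\sum_{I\text{ slot of }s}\pi_I^2+\sum_{t<D}\mathbb E\,\ell_{(t)}^2\le\Gamma^2,
$$

*then $T^*\big(1/(5\sqrt D\,\Gamma)\big)\ge T$.*

The second obstruction is total work.

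**Lemma 3.** *Suppose that numbers $\pi_s\ge0$ and integers $n_s\ge1$ satisfy $\mathbb E\pi_s=1$, $\mathbb E\,n_s\pi_s^2\le\Gamma^2$, and $A_s(n_s)\ge2\pi_sWT/N$ for all $s$. Then $T^*(1/(6\Gamma))\ge T$.*

Together, these obstructions match Theorem 1.

**Theorem 2.** *Suppose that the rows of the table are identical. For every $0<\delta\le\delta_D:=1/(45\sqrt D\,2^D)$,*

$$
2^{-D-1}\,\mathcal T\ \le\ T^*(\delta/\sqrt K)\ \le\ 14\big\lceil(46D^3/\delta)^2\big\rceil\,\mathcal T .
$$

For two stages, the restriction on the rows can be removed. Any long run of Algorithm 1 can be rearranged into an obstruction for all methods.

**Theorem 3.** *Let $D=1$, and take any table and any $W\le N$. On every instance and under every admissible rule, Algorithm 1 with input $K$ has error at most $46/\sqrt K$ and stops by time*

$$
36\,T^*\big(1/(2650\sqrt K)\big).
$$

Algorithm 1 is deterministic and never sees the table, while the methods defining $T^*$ may know it and may randomize. The proofs for this section are in Appendix B.

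## 5. Solve-Time Variability and Parallel Performance

In this section $W=N$.

**Corollary 1.** *Fix $D$ and $0<\delta\le\delta_D$, and let $1\le q\le2$. Over tables with $K^{-1}\sum_{i\le K}\tau_{s,i}^q\le1$ for all $s$, the supremum of $T^*(\delta/\sqrt K)$ is $\Theta(K\kappa^{2/q-1})$. If $b_t\ge K^{3^{-t}}$ for all $t$, then $\kappa=K^{(1-3^{-D})/2}$. For such trees, $q=1$, and $\varepsilon=\delta/\sqrt K$, the supremum is $\Theta(\varepsilon^{-(3-3^{-D})})$.*

**Proof.** Flattening does not increase the $q$th moment. The largest flattened entry is therefore at most $(K/r)^{1/q}\le\kappa^{2/q}$, which gives $m\le\sigma\le\kappa^{2/q-1}$. Theorem 1 yields the upper bound.

For the lower bound, apply Theorem 2 to rows with $r$ entries equal to $(K/(2r))^{1/q}$ and the others sufficiently small. The formula for $\kappa$ follows from (2) by induction. □

We can now quantify the benefit of asynchronicity. In the worst order, $K$ synchronous iterations take the sum of the $K$ largest entries of the table, with one such entry in each iteration. For identical rows and fixed $D$, the best possible speedup is of the order of this sum divided by $K\sigma$.

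For example, suppose that a fraction $p\ge1/N$ of each row equals one and the other entries are negligible. The synchronous method takes time $K$, and perfect load balancing would take $Kp$. The minimax time is of order $K\min\{\sqrt p,\kappa p\}$. Asynchronicity can therefore give a large gain while falling far short of perfect load balancing.

Lim et al. (2021, Section 3.3) also point out that one persistently hard scenario can stall their partitioned method. Suppose that every job of $s$ has size $\tau_s$. Since $w_j\ge1/2$ and $\sum_jw_j\le H\le K$, inequality (7) gives $T\le4K\,\mathbb E\tau_s$. The average difficulty replaces the maximum.

## 6. Conclusions

For a common solve-time distribution in arbitrary order and a fixed number of stages, the black-box wall-clock complexity of dual decomposition is given by (3). This supports the coefficient of variation proposed by Lim et al. (2021), with a correction for the longest solves that depends on the scenario tree. For two stages, one method is optimal up to constants in time and accuracy for every table.

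Our constants are large, and we report no experiments. The lower bounds use high-dimensional instances with continuous nonanticipative variables and unfavorably ordered solve times. They do not exclude faster methods for small dimension, independent solve times, or solvers that allow duplicated or aborted jobs. We have not extended Theorem 3 to more than two stages.

## Appendix A. Proofs from Section 3

**Proof of Lemma 1.** Let $U_t(d)=\int_0^df_t$. The function $f_t$ has positive derivative on $(0,\infty)$, and $f_t(\theta d)\ge\theta^2f_t(d)$ for $\theta\in[0,1]$. If $u=f_t(d)$, then $d=u+\sqrt{u^2+\beta_tu}$. Therefore

$$
d\ge\max\{2u,\sqrt{\beta_tu}\},\qquad d^2\le8u^2+2\beta_tu,\qquad ud/3\le U_t(d)\le ud. \tag{A.1}
$$

*Existence and monotonicity.* Equations (4) are the stationarity conditions of $\sum_{t=1}^D\mathbb E\,U_t(d_{(t)})-H$ in the nonleaf clocks. This function has a positive definite Hessian on the convex set where all lags are positive, which proves uniqueness. Initially there is a solution with all priorities equal to one.

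Carry out an update by raising $G_s$ at unit speed through the distance $w_j\le d_s/2$. By the implicit function theorem, the solution varies smoothly. Differentiating (4) shows that the speed of each nonleaf clock is a weighted average, with positive weights, of the speeds of its neighbors. By the maximum principle, all speeds lie in $[0,1]$.

Thus the other leaf lags do not decrease, and $d_s$ at most halves. By (4), all priorities stay bounded away from zero, and they are at most $N$. The solution therefore extends through the whole update.

Each job consequently has $w_j\ge1/2$. When a job starts, $G_s<H<K/2$, so each scenario starts at most $K$ jobs. Some scenario is always busy, and its rate is at least $W/(2N)$, so the loop ends. The last update raises $H$ by at most $w_j\le H/2$, which gives $H\le K$.

*Energy bounds.* Integrating along the updates, set $Q_t=\mathbb E\int u_{(t)}\,dH_{(t)}$ and $E_t=\mathbb E\,U_t(d_{(t)})$. By (4),

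$$
dE_t=\mathbb E\,u_{(t)}\big(dH_{(t-1)}-dH_{(t)}\big)=dQ_{t-1}-dQ_t.
$$

Use a superscript $0$ for initial values. We have $Q_0=H-H^0$, and (A.1) gives $\sum_tE_t^0\le H^0$. Since $E_t\ge0$, it follows that

$$
Q_D\le K,\qquad E_t^0+Q_{t-1}\le K\quad(1\le t\le D).
$$

Clocks do not decrease, so $dU_t(d_v)\le u_v\,dH_{\mathrm{parent}(v)}$. Hence $\mathbb E\max U_t(d_{(t)})\le E_t^0+Q_{t-1}\le K$, where the maximum is over the run. By (A.1),

$$
\mathbb E\,p_{(t)}^2\le\tfrac32K,\qquad \mathbb E\,p_{(t)}^{3/2}\le3K/\sqrt{\beta_t}=3\sqrt{K\kappa_{t-1}}. \tag{A.2}
$$

Also $p_{(t)}\le b_tp_{(t-1)}$ by (4). Induction on $t$ now gives the third bound in (5), and hence $\mathbb E\,p_{(t)}\le3\kappa_t$.

During the update for job $j$, the lag at most halves, so $u_s\ge w_j/4$. Thus $\mathbb E\sum_{j\in J_s}w_j^2\le4Q_D\le4K$. Unfinished jobs add at most $\mathbb Ep_s^2\le\frac32K$. This proves (5).

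Finally, let $v$ be at level $t<D$. For $s$ below $v$, we have $H_v-G_s=\sum_{i>t}d_{(i)}$. For $i>t$, we have $\mathbb E_vu_{(i)}=u_v$ and $\beta_i\le K/\kappa_t$. Thus, at all times,

$$
\mathbb E_v(H_v-G_s)^2\le D\sum_{i>t}\Big(8\,\mathbb E_vp_{(i)}^2+\frac{2K}{\kappa_t}p_v\Big).
$$

The right side also bounds $a_v$. Its average over level $t$ is at most $D^2(12K+6K)$, which proves (6). □

**Proof of Proposition 1.** Initially $H\le3D\sqrt K$. If the loop is not entered, then $\sqrt K\le6D$, and the output $0$ has error at most $1\le6D/\sqrt K$. Suppose now that the loop is entered.

*Concavity.* Put $\bar G_v=\mathbb E_vG_s$. For $\mu\in C$ and any family $(z_v)$,

$$
-\mathbb E\,G_s\langle z_s,\mu_s\rangle=\sum_{t<D}\mathbb E(\bar G_{(t)}-G_s)\langle z_{(t)},\mu_{s,t}\rangle\le\sum_{t<D}\mathbb E\frac{a_{(t)}}{2\eta}|z_{(t)}|^2+\frac\eta2\mathbb E|\mu_s|^2.
$$

The quadratic part of $\Psi$ is therefore nonpositive, whichever scenarios are busy. So $\Psi$ is concave. It has a maximizer because $Z$ is compact and $\Psi\to-\infty$ as $|\mu|\to\infty$.

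*Growth of the maximum.* Initially $\max\Psi=0$. Starting a job adds a term whose value and gradient vanish at the current maximizer. The new function is concave, so that point remains a maximizer and the maximum is unchanged. Raising $a_v$ cannot increase $\Psi$.

When job $j$ returns, its term $\eta|\mu_s-\lambda_j|^2$ is replaced by

$$
w_j\langle x_j-z_s,\mu_s-\lambda_j\rangle\le2\sqrt D\,w_j|\mu_s-\lambda_j|\le\eta|\mu_s-\lambda_j|^2+Dw_j^2/\eta.
$$

By (5), $\max\Psi\le4D\sqrt K$ at termination. Evaluating at $\mu=\lambda^*$ and using (6), we obtain for every $z\in Z$

$$
\mathbb E\sum_{j\in J_s}w_j\langle x_j-z_s,\lambda_s^*-\lambda_j\rangle\le\big(4D+\tfrac32+9D^3\big)\sqrt K. \tag{A.3}
$$

*The output.* For $v$ at level $t<D$, let $\Lambda_v=\mathbb E_v\sum_{j\in J_s}w_j\lambda_{j,t}$. The projection in Step 3 subtracts $\Lambda_{(t)}/H$ from component $t$. Concavity and the Lipschitz bound give

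$$
H\mathcal L_s(\hat\lambda_s)\ge\sum_{j\in J_s}w_j\mathcal L_s(\lambda_j)+(H-G_s)\mathcal L_s(0)-\sum_{t<D}|\Lambda_{(t)}|.
$$

By the supergradient inequality, $H$ times the error is at most

$$
\mathbb E\sum_{j\in J_s}w_j\langle x_j,\lambda_s^*-\lambda_j\rangle+\sum_{t<D}\mathbb E|\Lambda_{(t)}|+\mathbb E(H-G_s)|\lambda_s^*|.
$$

Choose $z_v=\Lambda_v/|\Lambda_v|$, or zero if $\Lambda_v=0$. Since $\mathbb E\langle z_s,\lambda_s^*\rangle=0$, the first two terms equal the left side of (A.3) minus $\mathbb E(H-G_s)\langle z_s,\lambda_s^*\rangle$. By (6) and the Cauchy–Schwarz inequality, the total is at most

$$
\big(4D+\tfrac32+9D^3+(1+\sqrt D)\sqrt{18}\,D\big)\sqrt K\le23D^3\sqrt K.
$$

Dividing by $H\ge K/2$ completes the proof. □

## Appendix B. Proofs from Section 4

**The hard instances.** Both lemmas use a finite number $\nu$ of random unit vectors, called *directions*. Each is supported on its own block of $n/\nu$ coordinates in one stage component, and has independent uniform entries $\pm\sqrt{\nu/n}$. The directions are thus independent and orthonormal.

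On $\mathbb R^{nD}$, define the polyhedral norm $\|\lambda\|=\max\{|\lambda|_\infty,|\lambda|_1/\sqrt{nD}\}$. It satisfies $\|\lambda\|^2\le|\lambda|^2\le\sqrt{nD}\,\|\lambda\|^2$. Let $\zeta$ be a fixed combination of directions with coefficients in $[-1,1]$, and let $\lambda$ be independent of those directions. For $\gamma>0$, Chebyshev's inequality gives

$$
\Pr\big(|\langle\zeta,\lambda\rangle|>\gamma\|\lambda\|\big)\le\frac{\nu\sqrt{nD}}{n\gamma^2}\longrightarrow0\quad(n\to\infty). \tag{B.1}
$$

In each proof we specify combinations $\xi_{s,k}$ of directions, for $1\le k\le P_s\le P$, with $|\xi_{s,k}|\le1/2$. We also specify nonrandom numbers $h_s$ and a point $\lambda^*\in C$ such that

$$
\mathbb E|\lambda_s^*|^2\le1,\qquad \langle\xi_{s,k},\lambda_s^*\rangle\ge h_s\quad\text{for all } s,k. \tag{B.2}
$$

For a small $\gamma\le1/(2P)$, define

$$
\mathcal L_s(\lambda)=\min\Big\{h_s-P\gamma\sqrt N,\ \min_{k\le P_s}\big[\langle\xi_{s,k},\lambda\rangle-(P+1-k)\gamma\|\lambda\|\big]\Big\}. \tag{B.3}
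$$

This function is 1-Lipschitz. Since $|\lambda_s^*|\le\sqrt N$, it equals its constant term at $\lambda_s^*$. Hence $\lambda^*$ maximizes (1).

The function is also a finite minimum $\min_i(q_i+\langle x^i,\lambda\rangle)$. It is therefore the scenario function of an SMIP with cost $\sum_iq_iy_i$, constraints $x=\sum_iy_ix^i$ and $\sum_iy_i=1$, and binary $y$. The constant term makes $x=0$ feasible in every scenario.

The oracle answers with the first minimizing term in (B.3), using a fixed choice of extreme subgradient of $\|\cdot\|$. An answer *truncated at $k$* is computed with the terms after $k$ omitted. It equals the true answer whenever

$$
|\langle\xi_{s,k'}-\xi_{s,k},\lambda\rangle|\le\gamma\|\lambda\|\quad\text{for all }k'>k. \tag{B.4}
$$

We analyze runs with truncated answers. If (B.4) holds for all their jobs, induction shows that the true run is the same. In both proofs the number of jobs before time $T$ is bounded independently of $n$, so we may take a union bound in (B.1). A lower bound on the error averaged over the directions then yields a fixed hard instance for each randomized method.

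**Proof of Lemma 2.** Give a job that starts in a slot the length of that slot as its size. Give every other job of $s$ size $\tau_{s,K}$. A job started in a slot cannot return before the slot ends, so at most one job starts in each slot. Because the pattern fits, the rule is admissible.

Take a stage-0 direction $e_I$ for each slot. For each nonleaf $v$ at level $t$ and each $i$ with $\ell_{v,i}>0$, take a stage-$t$ direction $e_{v,i}$. Sums over $i$ below include only such indices. Put

$$
Y_s(k)=\sum_{v\text{ above }s}\ \sum_{i<k}\sqrt{\ell_{v,i}/\ell_v}\;e_{v,i},\qquad \xi_{s,k}=\frac{Y_s(k)+e_{I(s,k)}}{\sqrt{8D}}.
$$

Here $I(s,k)$ is the slot of $s$ containing period $k$, and its term is omitted if there is none. Then $|\xi_{s,k}|^2\le(D+1)/(8D)\le1/4$. Moreover, $\mathbb E\langle Y_s(k),\lambda_s\rangle=0$ for all $\lambda\in C$.

For a child $c$ of $v$, let $\Delta_c(k)$ be $\pi_c(k)$ minus the average of these numbers over the children of $v$. Put $\phi_s(k)=1+\sum_{t=1}^D\Delta_{(t)}(k)$. Then $\mathbb E\phi_s(k)=1$. Since $\Delta_c\le\pi_c-\pi_v$, telescoping gives $\phi_s(k)\le\pi_s(k)$.

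With $c$ denoting the child of $v$ on the path to $s$, define

$$
\lambda_s^\circ=\sum_{v\text{ above }s}\sum_i\big(\Delta_c(i)-\Delta_c(i+1)\big)\sqrt{\frac{\ell_v}{\ell_{v,i}}}\;e_{v,i}+\sum_{I\text{ of }s}\pi_Ie_I-\frac1{N-1}\sum_{I\text{ not of }s}\pi_Ie_I.
$$

This point lies in $C$. The terms of node $v$ have mean square at most $\sum_i\ell_{v,i}\ell_v=\ell_v^2$ over the scenarios below $v$. The slot terms have mean square $\frac N{N-1}\mathbb E\sum_{I\text{ of }s}\pi_I^2$. Hence $\mathbb E|\lambda_s^\circ|^2\le2\Gamma^2$. Also,

$$
\sqrt{8D}\,\langle\xi_{s,k},\lambda_s^\circ\rangle=\phi_s(1)-\phi_s(k)+\pi_{I(s,k)}\ge\phi_s(1).
$$

So (B.2) holds with $\lambda^*=\lambda^\circ/(\sqrt2\,\Gamma)$ and $h_s=\phi_s(1)/(4\sqrt D\,\Gamma)$.

Truncate at $k$ the answer to each job started in period $k$. At any moment in period $k$, the returned answers depend only on the $e_{v,i}$ with $i<k$ and on the $e_I$ of slots that have ended. The differences in (B.4) involve none of these directions. By (B.1), the true and truncated runs agree with probability tending to one.

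An output $\hat\lambda$ of the truncated run before time $T$ is also independent of the directions $e_{I(s,P)}$. With probability tending to one, the last term of (B.3) thus gives

$$
\mathbb E\,\mathcal L_s(\hat\lambda_s)\le\mathbb E\langle Y_s(P),\hat\lambda_s\rangle/\sqrt{8D}=0.
$$

The optimal value is $1/(4\sqrt D\,\Gamma)-P\gamma\sqrt N$, and errors are nonnegative. Taking $\gamma$ small and then $n$ large makes the expected error exceed $1/(5\sqrt D\,\Gamma)$. □

**Proof of Lemma 3.** Give the $i$th job of $s$ size $\tau_{s,i}$. Take stage-0 directions $e_{s,k}$ for $k\le P_s:=n_s$, and set

$$
\xi_{s,k}=\tfrac12e_{s,k},\qquad \lambda_s^*=\frac1{\sqrt2\,\Gamma}\Big(\pi_s\sum_ke_{s,k}-\frac1{N-1}\sum_{s'\ne s}\pi_{s'}\sum_ke_{s',k}\Big).
$$

Then (B.2) holds with $h_s=\pi_s/(2\sqrt2\,\Gamma)$.

Truncate the $i$th answer of $s$ at $\min\{i,n_s\}$. Conditional on the history, $e_{s,k}$ retains its original distribution until $k$ jobs of $s$ have returned. By (B.1), with probability tending to one, the true and truncated runs agree, and $\mathcal L_s(\hat\lambda_s)\le0$ for every scenario with fewer than $n_s$ returned jobs.

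Let $F$ be the set of the remaining scenarios. By time $T$ we have $\sum_{s\in F}A_s(n_s)\le WT$, so $\mathbb E[\pi_s\mathbf 1_F]\le1/2$. The error is therefore at least $1/(4\sqrt2\,\Gamma)-P\gamma\sqrt N$ with probability tending to one. Take $\gamma$ small and $n$ large. □

**Proof of Theorem 2.** The upper bound follows from Theorem 1. Lemma 3 with $\pi_s=1$, $n_s=K$, and $\Gamma=\sqrt K$ gives $T^*(\delta/\sqrt K)\ge KmN/(2W)$. It remains to prove the lower bound $2^{-D}K\sigma$.

*Heights.* Let $g_t$ be the largest power of two not exceeding $\kappa_t/\kappa_{t-1}$. Put $V_0=1$ and $V_t=g_1\cdots g_t$. By (2),

$$
g_t\le b_t,\qquad V_D\ge2^{-D}\kappa,\qquad V_t^2g_t\le\kappa_t^3/\kappa_{t-1}\le K. \tag{B.5}
$$

Write $\tau_j$ for the common row, and let $\omega_j$ be its $j$th flattened entry divided by $\sigma$. Then

$$
\omega_j\le\sqrt{K/r}\le\kappa,\qquad\sum_j\omega_j^2=K,\qquad\sum_j\omega_j\tau_j=K\sigma.
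$$

Let $\alpha_j$ be the least of $1,2,4,\dots$ that is at least $2^{-D}\omega_j$. Then $\alpha_j\le V_D$ and $\sum_j\alpha_j^2\le2K$.

*The pattern.* The pattern consists of consecutive *sweeps* $i=0,\dots,\log_2V_D$, with empty sweeps omitted. Define

$$
V_t^i=\max\{1,2^{-i}V_t\},\qquad g_t^i=V_t^i/V_{t-1}^i.
$$

Each $g_t^i$ is an integer between $1$ and $g_t$. Sweep $i$ uses the entries with $\alpha_j=V_D^i$, and its duration is the sum of $\alpha_j\tau_j$ over these entries.

The root's *window* is the whole sweep. Recursively, split the children of each level-$(t-1)$ node into $g_t^i$ groups whose sizes differ by at most one. Split the node's window into $g_t^i$ equal consecutive parts, and make each part the window of the nodes in one group.

A level-$t$ node has $\pi_v=2^tV_t^i$ on its window and zero in the rest of the sweep. Each group contains a fraction between $1/(2g_t^i)$ and $2/g_t^i$ of the children, so the averaging condition holds.

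A leaf's window has length equal to the sum of the $\tau_j$ used in the sweep. Cut it into slots of these lengths, with weights $2^D\alpha_j$. The periods are obtained by cutting at all window and slot endpoints. The pattern fits the table and has duration $\sum_j\alpha_j\tau_j\ge2^{-D}K\sigma$. The squared slot weights of each scenario sum to at most $2\cdot4^DK$.

*Movement.* Let $v$ be at level $t-1$. In a sweep with $2^{-i}V_t>1$, each group of its children switches on and off once. By the triangle inequality and (B.5), this contributes at most

$$
2g_t^i\cdot2^{t-i}V_t\sqrt{2/g_t^i}\le3\cdot2^{t-i}\sqrt K
$$

to $\ell_v$. In all remaining sweeps the children have the constant value $2^t$, which adds at most one jump of that size. Thus $\ell_v\le7\cdot2^t\sqrt K$.

Lemma 2 now applies with $\Gamma=9\cdot2^D\sqrt K$. The larger of the two lower bounds is at least $2^{-D-1}\mathcal T$. □

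**Proof of Theorem 3.** Proposition 1 gives the error bound. Consider a run that stops at time $T>0$. By (5) and $\mathbb Eu_s=1$,

$$
\mathbb E\sum_jw_j^2\le6K,\qquad \mathbb E\,p_s^{3/2}\le3\sqrt K,\qquad w_j\le p_s\le N.
$$

Split the integral in (7) according to whether $u_s\le N/W$. One of the two parts is at least $T/4$.

*Case 1: the part with $u_s\le N/W$ is at least $T/4$.* Put

$$
\bar u_s=\frac1T\int_0^Tu_s\mathbf 1_{\{s\text{ busy},\ u_s\le N/W\}},
$$

so that $\mathbb E\bar u_s\ge1/4$. Jobs with $w_j<\bar u_s/2$ contribute at most half of this integral. Let $n_s$ be the number of other jobs of $s$, taking $n_s=1$ if $\bar u_s=0$.

Whenever the integrand is nonzero, the processing rate is $Wu_s/N$. Hence

$$
A_s(n_s)\ge\frac{WT\bar u_s}{2N},\qquad n_s\bar u_s^2\le4\sum_jw_j^2.
$$

Apply Lemma 3 with $\pi_s=\bar u_s/\mathbb E\bar u_s$, $\Gamma^2=384K$, and time $T/16$. It gives $T^*(1/(120\sqrt K))\ge T/16$, which implies the claim.

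*Case 2: the part with $u_s>N/W$ is at least $T/4$.* Let $\theta_j'$ be the time for which job $j$ runs with $u_s>N/W$. Its rate is then one, so $\theta'_j$ is at most its size.

For each scenario, lay out consecutive intervals of lengths $\theta_j'$, starting from zero, in decreasing order of $w_j$. Let $\psi_s$ equal $w_j$ on the interval of job $j$, and zero after the last interval. This function is nonincreasing, is supported in $[0,T]$, and satisfies $\mathbb E\int\psi_s\ge T/4$.

Smooth it by setting

$$
\rho_s=\frac{T\sqrt{p_s}}{72\sqrt K},\qquad \chi_s(y)=\frac1{\max\{y,\rho_s\}}\int_y^{2y}\psi_s.
$$

Then $0\le\chi_s\le\psi_s$ and $\chi_s(0)=\chi_s(T)=0$. Fubini's theorem gives $\int\chi_s\ge(\ln2)\int\psi_s-p_s\rho_s$. The function $\chi_s$ is Lipschitz, with $|\chi_s'|\le p_s/\rho_s$ for $y<\rho_s$ and $|\chi_s'|\le2p_s/y$ for $y>\rho_s$. Consequently,

$$
\mathbb E\int_0^T\chi_s\ge\frac{T\ln2}4-\frac T{24}\ge\frac T8,\qquad \mathbb E\int_0^T(\chi_s')^2\le5\,\mathbb E\frac{p_s^2}{\rho_s}\le\frac{1080K}T. \tag{B.6}
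$$

Shift each $\chi_s$, together with its intervals, cyclically on $[0,T)$ by an independent uniform amount. For fixed $y$, the scenario average $\mathbb E\chi_s(y)$ is now a sum of independent random variables in $[0,1]$. Its mean over the shifts is at least $1/8$, and its variance is at most its mean. By the Paley–Zygmund inequality, it is at least $1/16$ with probability at least $1/36$.

We can therefore fix shifts for which the set $\Omega=\{y:\mathbb E\chi_s(y)\ge1/16\}$ has measure at least $T/36$.

Cut $[0,T)$ at all interval endpoints. Keep the pieces that meet $\Omega$, and close the gaps between them to form periods. In piece $k$ choose $y_k\in\Omega$, and set $\pi_s(k)=16\chi_s(y_k)$. Then $\mathbb E\pi_s(k)\ge1$.

Each job's interval becomes at most two slots of total length at most $\theta_j'$. Give them weight $16w_j$. Any $i$ slots of a scenario come from at most $i$ jobs of an admissible run, so this pattern fits the table.

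Its slot term is at most $2\cdot256\cdot6K$. By (B.6) and the Cauchy–Schwarz inequality,

$$
\ell_{\rm root}\le16\int_0^T\big(\mathbb E(\chi_s')^2\big)^{1/2}\le16\sqrt{1080K}.
$$

Lemma 2 applies with $\Gamma=530\sqrt K$ and gives $T^*(1/(2650\sqrt K))\ge T/36$. □
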